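# Local quadratic convergence of restarted polynomial extrapolation for generic maps and most starting points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced rank extrapolation (RRE) and minimal polynomial extrapolation (MPE) are expected to converge quadratically when the restart length is the degree of the minimal polynomial of the Jacobian for the current error. The existing proofs assume a uniform linear independence condition along the whole sequence of iterates. Without this assumption, Mouhssine, Ratnani and Sadok obtained a quadratic bound for the generalized residual of RRE. We obtain one for the error itself, with no hypothesis on the iterates and no change to the algorithms. Suppose that the map is of class $C^3$ and that its first two derivatives at the fixed point lie outside a proper algebraic set. Then both methods converge Q-quadratically from all points of a small ball of radius $r$ about the fixed point, except for a fraction $O(r^\kappa)$, with $\kappa>0$. Examples show that neither the exceptional set nor a nondegeneracy condition can be omitted. We verify our condition for the one-dimensional Bratu problem with linear splines on a fixed mesh, exact linear solves and a small parameter.

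## 1 Introduction

Discretized nonlinear boundary value problems are often solved by a fixed-point iteration $s_{i+1}=G(s_i)$, which may be slow or divergent. The MPE method [2] and the RRE method [3, 4] combine a few iterates into a better approximation of the fixed point $x^*$, without using derivatives. Restarting from that approximation produces a sequence $(x_k)$. We study the classical restart rule, which uses the minimal polynomial of $G'(x^*)$.

Skelboe [5] argued that $(x_k)$ converges quadratically. Smith, Ford and Sidi [6] observed that the constant in his estimate depends on the cycle and had not been shown to stay bounded. Jbilou and Sadok [7] proved quadratic convergence assuming a positive lower bound, along the iteration, for a quantity $\alpha_k(x_k)$ that measures the linear independence of the differences $\Delta s_i$. Sidi [8] assumed a similar bound for the Krylov matrices of the errors, and left open whether such assumptions can be avoided. For the related method of Henrici [9], see Nievergelt [10]. A recent account [11] still describes the quadratic convergence of RRE as heuristic. For Anderson-type methods, the same difficulty is usually handled by changing the algorithm, through regularization [12], adaptive depth [13] or a cap on the coefficients [14].

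With the aim of removing the hypothesis on $\alpha_k$, Mouhssine, Ratnani and Sadok [1, Theorem 4] proved that the generalized residual of RRE satisfies
$$\|\tilde r(x_{k+1})\|=O(\|x_k-x^*\|^2)$$
when $G'$ is Lipschitz and $G'(x^*)-I$ is nonsingular. This does not control the error. Indeed, when the restart length equals the dimension, $\tilde r(x_{k+1})$ is zero whatever the error is.

We prove the estimate
$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2\qquad\text{for all }k\ge0$$
for both unmodified methods, from a set of starting points of density one at $x^*$ (Theorem 1). We assume slightly more smoothness than [1], and one further condition on $G'(x^*)$ and $G''(x^*)$. That condition holds outside a proper algebraic set (Theorem 2). The map need not be a contraction. The result does not come from verifying the hypotheses of [7, 8]: in Section 4.2 they fail from a set of density one while our theorem applies.

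The proof borrows several ideas from holomorphic dynamics. Comparing a superattracting map with its homogeneous leading part is the idea of Böttcher coordinates [15]. Bounding the volume of preimages through the vanishing of Jacobians, and proving genericity from a single example, are techniques used in [16, 17, 18]. The example we need is a symmetric product in the sense of Ueda [19]. Here the restart map can have poles arbitrarily close to $x^*$, so the comparison is made only on a set of large measure.

Section 2 describes the methods and computes the leading term of one cycle. Section 3 proves the convergence results. Section 4 treats the Bratu problem and two examples that delimit the results, and Section 5 concludes.

## 2 Vector extrapolation methods

We work in $\mathbb R^N$, $N\ge2$, with the Euclidean norm and in exact arithmetic. Lebesgue measure is written $|\cdot|$, and $B_r$ is the open ball of radius $r$ about $x^*$. The letters $c,C$ denote positive constants that depend only on $G$ and may change from line to line.

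### 2.1 Description of the restarted methods

Let $G(x^*)=x^*$ and $J=G'(x^*)$. One cycle takes $x_k$ to $x_{k+1}$ as follows.

- Let $d_k$ be the degree of the minimal polynomial of $J$ with respect to $x_k-x^*$.
- Set $s_0=x_k$ and $s_{i+1}=G(s_i)$ for $0\le i\le d_k$. With $\Delta$ the forward difference, form $\Delta^jS=[\Delta^js_0,\dots,\Delta^js_{d_k-1}]$ for $j=1,2$.
- With $Y=\Delta^2S$ for RRE and $Y=\Delta S$ for MPE, set
$$x_{k+1}=s_0-T\Delta s_0,\qquad T=\Delta S\,(Y^T\Delta^2S)^{-1}Y^T.\tag{1}$$

The cycle breaks down if $Y^T\Delta^2S$ is singular. When $d_k=N$, both methods reduce to Henrici's method:
$$x_{k+1}=\sum_{i=0}^Nc_is_i,\qquad\sum_{i=0}^Nc_i=1,\qquad\sum_{i=0}^Nc_i\Delta s_i=0.\tag{2}$$

### 2.2 The leading term of one cycle

We translate so that $x^*=0$, and make two assumptions throughout Sections 2 and 3.1.

**i)** The matrix $A=J-I$ is nonsingular.

**ii)** $G$ is $C^1$ near $0$, and $G'(y)=J+g'(y)+O(\|y\|^{1+\beta})$ for some $\beta\in(0,1]$ and some homogeneous quadratic map $g$.

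Every $C^3$ map satisfies ii), with $\beta=1$ and $g(y)=\frac12G''(0)[y,y]$.

Let $\sum_{i=0}^d\gamma_iz^i$ be the minimal polynomial of $J$, normalized by $\sum\gamma_i=1$. This is possible by i). Put
$$K(y)=[y,Jy,\dots,J^{d-1}y],\qquad\Gamma(y)=\det\big(K(y)^TK(y)\big),\qquad\alpha(y)=\Gamma(y/\|y\|).$$
The homogeneous polynomial $\Gamma$ is not identically zero, and $d_k=d$ exactly when $\Gamma(x_k)\neq0$. For such $x_k$ we write (1) as $x_{k+1}=\Phi(x_k)$.

Where $\Gamma(y)\ne0$, let $\Pi(y)$ be the orthogonal projector onto the range of $K(y)$. Define quadratic maps by
$$h_0=0,\qquad h_{i+1}(y)=Jh_i(y)+g(J^iy),\qquad v=\sum_{i=0}^d\gamma_ih_i,\qquad w=\sum_{i=0}^d\gamma_i(h_{i+1}-h_i),$$
and set
$$Q(y)=v(y)-A^{-1}\Pi(y)w(y).\tag{3}$$
The map $Q$ depends only on $J$ and $g$. It is homogeneous of degree two, and $\Gamma Q$ is a polynomial map of degree $2d+2$. Since $\|\Pi\|\le1$, there is $q\ge1$ with $\|Q(y)\|\le q\|y\|^2$.

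If $d=N$, then $\Pi=I$. As $w(y)=Av(y)+\sum\gamma_ig(J^iy)$, the map $Q$ is then the quadratic polynomial map
$$Q(y)=(I-J)^{-1}\sum_{i=0}^N\gamma_i\,g(J^iy).\tag{4}$$

The following lemma starts from the usual splitting by the minimal polynomial [1, 6]. It identifies the leading term and also controls the derivative.

**Lemma 2.1.** *There are $c,C>0$ such that, if $0<\|x\|\le c\,\alpha(x)$, then for either method $\Phi$ is defined and $C^1$ near $x$, and*
$$\|\Phi(x)-Q(x)\|+\|x\|\,\|\Phi'(x)-Q'(x)\|\le C\alpha(x)^{-3}\|x\|^{2+\beta},\qquad\|Q''(x)\|\le C\alpha(x)^{-3}.$$

*Proof.* Let $\xi_j=\sum_{i>j}\gamma_i$ for $0\le j<d$. Then
$$V:=\sum\gamma_is_i=s_0+\Delta S\,\xi,\qquad W:=\sum\gamma_i\Delta s_i=\Delta s_0+\Delta^2S\,\xi .$$
Since $T\Delta^2S=\Delta S$, formula (1) gives $\Phi=V-TW$.

Write $s_0=ru$, with $r$ small and $\|u\|\le2$. In this proof, each $O$-term bounds both a function of $u$ and its first derivative. By ii), $G(ru)/r=Ju+rg(u)+O(r^{1+\beta})$ on bounded sets. Hence, by induction,
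$$s_i/r=J^iu+rh_i(u)+O(r^{1+\beta}),\qquad0\le i\le d+1.$$
Because $\sum\gamma_iJ^i=0$, it follows that
$$V/r^2=v(u)+O(r^\beta),\qquad W/r^2=w(u)+O(r^\beta).$$

Let $I+R$ be the companion matrix of the minimal polynomial, so that $AK(u)=K(u)R$. The constant matrix $R$ is nonsingular by i), and
$$\Delta S/r=KR+O(r),\qquad\Delta^2S/r=KR^2+O(r).$$
The matrix $T$ is unchanged when these scaled matrices are used. By the adjugate formula, $T=\mathcal N_r/\mathcal D_r$, where
$$\mathcal N_r=\mathcal N_0+O(r),\qquad\mathcal D_r=\mathcal D_0+O(r),\qquad\mathcal D_0=(\det R)^j\,\Gamma(u).$$
Here $\mathcal N_0$ is polynomial, $j=4$ for RRE and $j=3$ for MPE. For both methods,
$$\mathcal N_0/\mathcal D_0=KR^{-1}(K^TK)^{-1}K^T=A^{-1}\Pi(u).$$

If $r\le c\,\Gamma(u)$ with $c$ small, then $|\mathcal D_r|\ge|\mathcal D_0|/2$, so there is no breakdown. The quotient rule gives $T=A^{-1}\Pi(u)+O(r\Gamma(u)^{-3})$. Therefore
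$$\Phi(ru)/r^2=Q(u)+O\big(r^\beta\Gamma(u)^{-3}\big).$$
Taking $r=\|x\|$ proves the first estimate. The second follows by differentiating $(\Gamma Q)/\Gamma$ twice and using homogeneity. ∎

## 3 Quadratic convergence results

If $\alpha(x_k)$ stays above a positive constant, Lemma 2.1 gives quadratic convergence at once. This is the kind of hypothesis made in [7, 8]. We replace it with the following condition, in which $Q^m$ is the $m$-th iterate of $Q$ and $\mu$ is the uniform probability measure on the unit sphere $\mathbb S$.

**iii)** $\det Q'\not\equiv0$, and there are an integer $m\ge1$ and a number $a>1/(2^m-1)$ such that
$$\int_{\mathbb S}|\det(Q^m)'(u)|^{-a}\,d\mu(u)<\infty .$$

This condition involves only $J$ and $g$. When $\det Q'\not\equiv0$, the map $Q$ is a local diffeomorphism outside a closed null set. Preimages of null sets are then null, so every $Q^k$ is defined almost everywhere.

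### 3.1 Convergence without a hypothesis on the iterates

The orbits of $\Phi$ and $Q$ from the same point may separate. We therefore start from a well-behaved orbit of $Q$ and construct an orbit of $\Phi$ that stays close to it. We then show that this construction nearly preserves volume, and that most orbits of $Q$ are well behaved.

Fix one of the two methods. Let $\delta=\beta/10$ and
$$\theta(y)=\min\Big\{\alpha(y),\ \frac{\sigma_{\min}(Q'(y))}{\|y\|}\Big\},$$
with $\theta(y)=0$ when $\Gamma(y)=0$. The function $\theta$ is homogeneous of degree zero. For a small $r_0\le1/(2q)$, fixed in the next lemma, call $y$ *regular* if
$$0<\|y\|<r_0\qquad\text{and}\qquad\theta(y)>\|y\|^\delta .$$
The regular points form an open set. Since $Q'(y)y=2Q(y)$, they satisfy $0<\|Q(y)\|\le\|y\|/2$. Let $\mathcal B(y)$ be the closed ball with center $y$ and radius $\|y\|^{1+5\delta}$.

**Lemma 3.1.** *If $r_0$ is small enough, the following hold for every regular $y$, with $r=\|y\|$.*

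*(a) On the ball $\|x-y\|\le2r^{1+5\delta}$ we have $\Gamma\ne0$. The maps $\Phi$ and $Q$ are injective and $C^1$ there, with nonsingular derivatives, and*
$$\|\Phi(x)-Q(x)\|\le C\|x\|^{2+7\delta},\qquad|\det\Phi'(x)|\le(1+Cr^\delta)\,|\det Q'(y)|.$$

*(b) Every $z\in\mathcal B(Q(y))$ equals $\Phi(x)$ for exactly one $x\in\mathcal B(y)$, and this $x$ is interior to $\mathcal B(y)$.*

*Proof.* On the ball in (a) we have $r/2\le\|x\|\le2r$ and $\alpha(x)\ge r^\delta-Cr^{5\delta}\ge r^\delta/2$. Lemma 2.1 applies and gives the bound on $\Phi-Q$. It also gives
$$\|\Phi'(x)-Q'(x)\|\le Cr^{1+7\delta},\qquad\|Q'(x)-Q'(y)\|\le Cr^{-3\delta}r^{1+5\delta}=Cr^{1+2\delta}.$$
Since $\|Q'(y)^{-1}\|\le r^{-1-\delta}$, we obtain, for $F=\Phi$ and for $F=Q$,
$$\|Q'(y)^{-1}F'(x)-I\|\le Cr^\delta\le\tfrac12 .\tag{5}$$
The ball is convex, so (5) proves the rest of (a).

For $z\in\mathcal B(Q(y))$ we have
$$\|z-\Phi(y)\|\le(qr^2)^{1+5\delta}+Cr^{2+7\delta}\le Cr^{2+7\delta}.$$
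The map $x\mapsto x-Q'(y)^{-1}(\Phi(x)-z)$ therefore moves $y$ by at most $Cr^{1+6\delta}\le\frac14r^{1+5\delta}$. By (5), it has Lipschitz constant $\frac12$ on $\mathcal B(y)$. Hence it has a unique fixed point there, which lies within $\frac12r^{1+5\delta}$ of $y$. ∎

Write $y_k=Q^k(y)$. For $1\le n\le\infty$, let $\mathcal R_n$ be the set of $y$ such that $y_k$ is regular for all $k<n$. We say that $x$ *follows* $y\in\mathcal R_n$ for $n$ cycles if $\Phi^k(x)\in\mathcal B(y_k)$ for every integer $k$ with $0\le k\le n$.

**Lemma 3.2.** *Let $1\le n\le\infty$ and $r<r_0$, and let $E\subset\mathcal R_n\cap B_r$ be compact. The set $X_n$ of points that follow some $y\in E$ for $n$ cycles is compact, and*
$$|X_n|\ge(1-Cr^\delta)|E|,$$
*with $C$ independent of $n$, $r$ and $E$.*

*Proof.* Suppose first that $n$ is finite, so that $\mathcal R_n$ is open. For $y\in\mathcal R_n$, put $x_n=y_n$. Going backwards, use Lemma 3.1(b) to define $x_k\in\mathcal B(y_k)$ by $\Phi(x_k)=x_{k+1}$. Set $\psi(y)=x_0$. Then $\psi(y)$ follows $y$ for $n$ cycles.

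Each $x_k$ is a $C^1$ function of $y$. This follows by descending induction from the inverse function theorem, because the solution in Lemma 3.1(b) is unique and interior. Differentiate $\Phi^n\circ\psi=Q^n$ and use $\|y_k\|\le2^{-k}r$. For $y\in E$ this gives
$$|\det\psi'(y)|=\prod_{k<n}\frac{|\det Q'(y_k)|}{|\det\Phi'(x_k)|}\ge\prod_{k\ge0}\big(1+C2^{-k\delta}r^\delta\big)^{-1}\ge1-Cr^\delta .$$

Next we show that $\psi$ is injective. If $\psi(y)=\psi(\tilde y)$, the two constructions have the same points $x_k$, so $y_n=\tilde y_n$. Suppose that $y_{k+1}=\tilde y_{k+1}$ and, say, $\|\tilde y_k\|\le\|y_k\|$. Both $\mathcal B(y_k)$ and $\mathcal B(\tilde y_k)$ contain $x_k$, so $\|\tilde y_k-y_k\|\le2\|y_k\|^{1+5\delta}$. The injectivity of $Q$ in Lemma 3.1(a) gives $y_k=\tilde y_k$. By induction, $y=\tilde y$.

The change of variables formula now gives $|\psi(E)|\ge(1-Cr^\delta)|E|$, and $\psi(E)\subset X_n$.

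Let $Z_n$ be the set of pairs $(y,x)$ such that $y\in E$ and $x$ follows $y$ for $n$ cycles. The set $Z_0$ is compact. For $k<n$, the functions $\Phi^{k+1}(x)$ and $y_{k+1}$ are continuous on $Z_k$, so $Z_{k+1}$ is closed in $Z_k$. Thus $Z_n$ and its projection $X_n$ are compact.

Finally, let $n=\infty$. The compact sets $Z_k$ decrease, so the projection of their intersection is $\bigcap_kX_k$. Hence $X_\infty$ is compact and $|X_\infty|=\lim|X_k|$. ∎

It remains to estimate the size of $\mathcal R_n$. Assume $\det Q'\not\equiv0$ and put
$$\omega_k(t)=\mu\{u\in\mathbb S:\ \theta(Q^ku)\le t\}.$$
For $y\in B_r$ we have $\|y_k\|\le(qr)^{2^k}$. By the homogeneity of $\theta$, it follows that, for $r<r_0$,
$$\frac{|B_r\setminus\mathcal R_n|}{|B_r|}\le\varepsilon_n(r):=\sum_{k<n}\omega_k\big((qr)^{\delta2^k}\big).\tag{6}$$

We use the inequality of Brudnyi and Ganzburg [20]. If $\mathcal K\subset\mathbb R^N$ is a convex body, $E\subset\mathcal K$ has positive measure and $P$ is a real polynomial of degree $\ell$, then
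$$\sup_{\mathcal K}|P|\le\big(4N|\mathcal K|/|E|\big)^\ell\sup_E|P|.\tag{7}$$
Let $P\neq0$ be homogeneous of degree $\ell\geq1$, and write $\|P\|=\sup_{\mathbb S}|P|$. Applying (7) to a cone in the unit ball gives
$$\mu\{u\in\mathbb S:|P(u)|\le t\}\le4N\,(t/\|P\|)^{1/\ell}.\tag{8}$$

**Lemma 3.3.** *Under iii), there is $\kappa>0$ such that $\varepsilon_\infty(r)\le Cr^\kappa$ for $r<r_0$.*

*Proof.* The matrix $\Gamma^2Q'$ has polynomial entries, so it is bounded on $\mathbb S$. For small $c>0$, the nonzero homogeneous polynomial $P=c\,\Gamma\det(\Gamma^2Q')$ therefore satisfies $|P|\le\theta$ on $\mathbb S$. If $\ell$ is its degree, then almost everywhere on $\mathbb S$,
$$\theta(Q^ku)\ge\frac{|P(Q^ku)|}{\|Q^ku\|^\ell}\ge q^{-\ell2^k}|P(Q^ku)|.\tag{9}$$
Each $P\circ Q^j$ is a quotient of nonzero homogeneous polynomials, and its denominator is bounded on $\mathbb S$. Applying (8) to the numerators gives $b>0$ such that
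$$\omega_j(t)\le Ct^b\qquad(0\le j<m,\ 0<t\le1).\tag{10}$$

Next we bound the number of preimages. The solutions of $Q(y)=z$ with $\Gamma(y)\ne0$ and $\det Q'(y)\ne0$ are nondegenerate zeros of the polynomial system $\Gamma Q-\Gamma z$. By Bézout's theorem there are at most $(2d+2)^N$ of them. Hence $F=Q^m$ is at most $(2d+2)^{Nm}$-to-one outside a null set.

Fix $k$ and $t$. Let $\mathcal C$ be the cone $\{y:\theta(Q^ky)\le t\}$, and let
$$U=\{y:\tfrac12\le\|y\|\le1,\ F(y)\in\mathcal C\}.$$
The map $F$ is bounded on $U$, so the area formula gives $\int_U|\det F'|\le C\omega_k(t)$. Put $\nu=a/(1+a)$. By Hölder's inequality, iii) and homogeneity,
$$|U|\le\Big(\int_U|\det F'|\Big)^{\nu}\Big(\int_U|\det F'|^{-a}\Big)^{1-\nu}\le C\omega_k(t)^\nu .$$
Since $|U|$ is a fixed multiple of $\omega_{k+m}(t)$, we obtain
$$\omega_{k+m}(t)\le C\omega_k(t)^\nu,$$
with $C$ independent of $k$ and $t$.

Iterate this inequality, starting from (10). The constants stay bounded because $\sum_i\nu^i<\infty$. Thus $\omega_{im+j}(t)\le Ct^{b\nu^i}$ for $i\ge0$, $0\le j<m$ and $t\le1$. The condition $a>1/(2^m-1)$ says exactly that $\Lambda=2^m\nu>1$. Since $qr\le\frac12$ and $\Lambda^i\ge1+i(\Lambda-1)$,
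$$\varepsilon_\infty(r)\le Cm\sum_{i\ge0}(qr)^{b\delta\Lambda^i}\le Cr^{b\delta}.\qquad∎$$

**Theorem 1.** *Assume i), ii) and iii). There are $C,\kappa>0$ such that, for every sufficiently small $r$, there is a measurable set $\Omega_r\subset B_r$ with*
$$|\Omega_r|\ge(1-Cr^\kappa)|B_r|$$
*and the following property. From every $x_0\in\Omega_r$, the restarted RRE and MPE methods never break down and converge to $x^*$. For all $k\ge0$,*
$$\|x_{k+1}-x^*-Q(x_k-x^*)\|\le C\|x_k-x^*\|^{2+\beta/2},\tag{11}$$
*and in particular*
$$\|x_{k+1}-x^*\|\le2q\,\|x_k-x^*\|^2 .\tag{12}$$

*Proof.* For any $n\le\infty$, use (6) to choose a compact set $E\subset\mathcal R_n\cap B_r$ with $|E|\ge(1-\varepsilon_n(r)-r^\delta)|B_r|$. The set $X_n$ of Lemma 3.2 lies in the ball of radius $r+r^{1+5\delta}$. Hence
$$|X_n\cap B_r|\ge\big(1-\varepsilon_n(r)-Cr^\delta\big)|B_r|.\tag{13}$$
Let $x_0\in X_n$ and $k<n$. Then $x_k\in\mathcal B(y_k)$ with $y_k$ regular. By Lemma 3.1(a), $d_k=d$, the cycle does not break down, and (11) holds because $7\delta\ge\beta/2$. Moreover $\|x_k\|\le2\|y_k\|\le2^{1-k}r$, so (12) follows for small $r$.

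Now take $n=\infty$ and apply Lemma 3.3, decreasing $\kappa$ so that $\kappa\le\delta$. Let $\Omega_r$ be the intersection of the sets $X_\infty\cap B_r$ obtained for the two methods. ∎

**Remark 1.** By (12), the true residual $G(x_{k+1})-x_{k+1}$ is also $O(\|x_k-x^*\|^2)$. If $d=N$ and $Q$ has no nonzero real root, then (11) gives $\|x_{k+1}-x^*\|\ge c\|x_k-x^*\|^2$, so the order is exactly two.

### 3.2 Genericity of the nondegeneracy condition

We first consider iii) as a condition on an arbitrary quadratic map.

**Lemma 3.4.** *Condition iii) holds for all homogeneous quadratic maps $Q:\mathbb R^N\to\mathbb R^N$ outside a proper algebraic subset.*

*Proof.* Put $n=N-1$ and $M=2n^2+n$, and fix $m$ with $2^m-1>M$. Let $\Sigma$ be the set of complex quadratic maps for which $\det(Q^m)'$ vanishes to order greater than $M$ at some $y\in\mathbb C^N\setminus\{0\}$. This vanishing is expressed by equations that are homogeneous in $y$ and polynomial in $Q$. By the main theorem of elimination theory, $\Sigma$ is algebraic.

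Let $Q\notin\Sigma$ be real. Near each real point $y\ne0$, some directional derivative of $\det(Q^m)'$ of order at most $M$ is bounded away from zero. Recall the elementary sublevel estimate: if $|\phi^{(j)}|\ge c$ on an interval, with $j\geq1$, then $\{|\phi|\le t\}$ has length $O(t^{1/j})$ there. With Fubini's theorem, this shows that $|\det(Q^m)'|^{-a}$ is locally integrable away from $0$ for every $0<a<1/M$. Since $1/M>1/(2^m-1)$, condition iii) holds.

A nonzero complex polynomial cannot vanish at all real points. It is therefore enough to find one complex map outside $\Sigma$. We use a symmetric product [19].

The map $H(z)=1-2/z^2$ of $\mathbb P^1$ has two simple critical points, $0$ and $\infty$, with orbit
$$0\mapsto\infty\mapsto1\mapsto-1\mapsto-1.$$
No orbit meets the critical set more than twice, so every local degree of $H^m$ is at most $4$. Lift $H$ to $\tilde H(z_0,z_1)=(z_0^2-2z_1^2,\,z_0^2)$.

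Identify $\mathbb C^2$ with binary linear forms, and $\mathbb C^N$ with binary forms of degree $n$. The product $\tilde H(L_1)\cdots\tilde H(L_n)$ is symmetric in the linear forms $L_i$ and quadratic in each of them. By the theorem on symmetric polynomials, there is a homogeneous quadratic map $Q$ with
$$Q(L_1\cdots L_n)=\tilde H(L_1)\cdots\tilde H(L_n).$$
This map has no nonzero root, so it induces a map $\hat Q$ of $\mathbb P^n$. If $\pi:(\mathbb P^1)^n\to\mathbb P^n$ is the product map, which is onto, then
$$\hat Q^m\circ\pi=\pi\circ(H^m,\dots,H^m).$$

Given $(z_1,\dots,z_n)$, choose an affine coordinate on $\mathbb P^1$ in which all $z_i$ and $H^m(z_i)$ are finite. Then $\pi$ is given by the elementary symmetric functions, whose Jacobian is a Vandermonde determinant. The chain rule gives
$$(\operatorname{Jac}\hat Q^m)(\pi(z))\prod_{i<j}(z_i-z_j)=\prod_{i<j}\big(H^m(z_i)-H^m(z_j)\big)\prod_i(H^m)'(z_i).$$
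The right-hand side vanishes to order at most $4\binom n2+3n=M$. Composition with $\pi$ cannot lower an order of vanishing, so $\operatorname{Jac}\hat Q^m$ has order at most $M$ everywhere. By homogeneity, $\det(Q^m)'$ is locally this Jacobian times a nonvanishing factor. Thus $Q\notin\Sigma$. ∎

**Theorem 2.** *(a) Let $J$ satisfy i) and $d=N$, and suppose that its eigenvalues satisfy $\lambda_i\lambda_j\ne\lambda_l$ for all $i,j,l$. Then iii) holds for all $g$ outside a proper algebraic set.*

*(b) Conditions i) and iii) hold for all pairs $(J,g)$ outside a proper algebraic set. Theorem 1 applies to every $C^3$ map whose first two derivatives at $x^*$ avoid this set.*

*Proof.* The operator $g\mapsto g\circ J$ on quadratic maps has the eigenvalues $\lambda_i\lambda_j$, as one sees by triangularizing $J$. None of them is a root of $\sum\gamma_iz^i$. Hence (4) defines a linear bijection $g\mapsto Q$, and (a) follows from Lemma 3.4.

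For (b), take a nonzero polynomial that vanishes on the exceptional set of Lemma 3.4. When $J$ has distinct eigenvalues, all different from $1$, substituting (4) into it gives a rational function of $(J,g)$. This function is nonzero, by the bijection just described. Exclude the zeros of its numerator, of $\det(J-I)$, and of the discriminant of the characteristic polynomial of $J$. ∎

### 3.3 A finite number of cycles under a weaker condition

When $d=N$, the condition $\det Q'\not\equiv0$ can be certified by evaluating one determinant. On its own, it gives the quadratic estimate for a number of cycles that grows as a power of $1/r$.

**Theorem 3.** *Assume i), ii), $d=N$ and $\det Q'\not\equiv0$. There are $C,\kappa>0$ such that, for small $r$ and all $x_0\in B_r$ outside a set of measure at most $Cr^\kappa|B_r|$, the cycles with $k\le r^{-\kappa}$ are well defined and satisfy (11) and (12).*

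*Proof.* The set $Q(B_1)\subset B_q$ has positive measure. By (7), there is $c\in(0,1)$ such that $\|P_1\circ Q\|\ge c^{\deg P_1}\|P_1\|$ for every homogeneous polynomial $P_1$. The polynomial $P$ in (9) was constructed using only $\det Q'\not\equiv0$. By induction,
$$\|P\circ Q^k\|\ge c^{\ell2^k}\|P\|.$$
Since $P\circ Q^k$ has degree $\ell2^k$, (8) and (9) give $\omega_k((qr)^{\delta2^k})\le Cr^{\delta/\ell}$, uniformly in $k$. Take $\kappa=\delta/(2\ell)$ and $n=\lfloor r^{-\kappa}\rfloor+1$. Then $\varepsilon_n(r)\le Cr^\kappa$, and the result follows from (13) and the lines after it. ∎

## 4 Examples

### 4.1 The one-dimensional Bratu problem

Consider $-u''+\lambda e^u=f$ on $(0,1)$, with $u(0)=u(1)=0$, $\lambda>0$ and a fixed $f\in L^2(0,1)$. Use the linear B-splines $\varphi_1,\dots,\varphi_N$ of a fixed mesh, and write $u_y=\sum y_i\varphi_i$. With stiffness matrix $A_h$ and exact linear solves, the Picard map is
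$$G(y)=A_h^{-1}\Big(\int_0^1(f-\lambda e^{u_y})\varphi_i\Big)_i .$$
We show that *Theorem 1 applies for all $\lambda$ in an interval $(0,\lambda_0)$, where $\lambda_0$ depends on $f$ and the mesh, and Theorem 3 applies for all $\lambda>0$ outside a discrete set.*

For $\lambda\ge0$, the discrete solution $u^*_\lambda$ minimizes a coercive function with positive definite Hessian. It is therefore unique and analytic in $\lambda$. Put
$$M_\lambda=\Big(\int e^{u^*_\lambda}\varphi_i\varphi_j\Big)_{ij},\qquad F_\lambda(y)=A_h^{-1}\Big(\int e^{u^*_\lambda}u_y^2\,\varphi_i\Big)_i .$$
Then $J=-\lambda A_h^{-1}M_\lambda$ and $g=-\frac\lambda2F_\lambda$. The matrix $J$ is diagonalizable with negative eigenvalues. They are simple, because for $t>0$ the matrix $A_h-tM_\lambda$ is tridiagonal with negative entries next to the diagonal. Thus i) and ii) hold, and $d=N$.

As $\lambda\to0$ we have $\gamma_i=O(\lambda^{N-i})$, so the $i$-th term of (4) is $O(\lambda^{N+1+i})$. Consequently,
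$$\lambda^{-N-1}Q\longrightarrow-\tfrac12\det(A_h^{-1}M_0)\,F_0 .$$
The entries of $A_h^{-1}$ are positive, so $F_0(y)$ has positive entries for every $y\ne0$. If $z$ has positive entries, the matrix
$$A_hF_0'(z)=2\Big(\int e^{u_0^*}u_z\varphi_i\varphi_j\Big)_{ij}$$
is positive definite. Hence $\det F_0'(F_0(u))\ne0$ on $\mathbb S$. By compactness, $\det Q'(Q(u))\ne0$ on $\mathbb S$ for small $\lambda>0$.

For these $\lambda$, the chain rule gives $|\det(Q^m)'|\ge c_m|\det Q'|$ on $\mathbb S$ for every $m$, with $c_m>0$. By (8), $|\det Q'|^{-a}$ is integrable for $0<a<1/N$. Choosing $m$ with $2^m-1>N$ proves iii).

Finally, $\det Q'(1,\dots,1)$ is analytic in $\lambda>0$ and nonzero for small $\lambda$. Its zeros form a discrete set, which proves the second claim.

### 4.2 A map for which the earlier hypotheses fail

Let
$$G(\xi,\eta)=\big(\tfrac12\xi+\eta^2-\xi^2,\ -\tfrac12\eta-6\xi\eta\big).$$
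Here $J=\operatorname{diag}(\frac12,-\frac12)$ and $(\gamma_0,\gamma_1,\gamma_2)=(-\frac13,0,\frac43)$. With $\zeta=\xi+i\eta$, formula (4) gives $Q(\zeta)=\zeta^2/2$. Since $\det Q'=|\zeta|^2$, condition iii) holds with $m=1$.

The map $Q$ doubles angles, so the directions of $Q^k(y)$ are dense in the circle for almost every $y$. In the proof of Theorem 1, choose $E$ among these points. The directions of the corresponding $x_k$ then accumulate at the eigenvector $(1,0)$. Along a subsequence, $\alpha(x_k)\to0$ and the angle between $\Delta s_0$ and $\Delta s_1$ tends to zero. Thus, from a set of density one, the convergence is quadratic although the uniform independence required in [7, 8] fails.

The same map shows that an exceptional set is needed. Start from $x_0=(zt^2,t)$ with $z,t\neq0$. Then $s_i=(t^2\xi_i,t\eta_i)$, where $\xi_i,\eta_i$ are polynomials in $(z,t)$. At $t=0$,
$$\xi_i=(z+4)2^{-i}-4^{1-i},\qquad\eta_i=(-\tfrac12)^i .$$
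By Cramer's rule in (2), the first coordinate of $x_1$ is $t^2D_1(z,t)/D_0(z,t)$, where $D_0,D_1$ are polynomials with
$$D_0(z,0)=-\tfrac9{16}\big(z-\tfrac{11}4\big),\qquad D_1(z,0)=\tfrac9{32}(z+4).$$
For each small $t\ne0$, this quotient has a pole near $z=11/4$. Every ball about $0$ therefore contains a nonempty open set on which $\|x_1\|>1$. So (12) cannot hold almost everywhere in any neighborhood of $x^*$.

### 4.3 A degenerate smooth contraction

We now show that iii) cannot be deleted, even for $C^\infty$ contractions. Keep $J=\operatorname{diag}(\frac12,-\frac12)$. Starting from a small $\rho_1>0$, define
$$t_j=e^{-1/\rho_j},\qquad\tau_j=\rho_{j+1}=e^{-1/t_j},\qquad p_j=(t_j,t_j\tau_j),$$
$$b_j=\frac{9t_j\tau_j\rho_j}{48t_j\tau_j+4\rho_j(1-9\tau_j)}\le3t_j\tau_j .$$
By rescaling fixed smooth cutoff functions, choose:

- $\chi_j$ equal to $1$ on $\{\rho_j^2\le\|x\|\le\rho_j\}$ and supported in $\{\rho_j^2/2\le\|x\|\le2\rho_j\}$;
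- $\tilde\chi_j$ equal to $1$ at $J^2p_j$ and supported within $t_j/10$ of that point.

All these supports are disjoint. Put
$$G(x)=Jx+\sum_j\chi_j(x)(I-J)p_j+\sum_jb_j\tilde\chi_j(x)\,(1,1).$$
The $n$-th derivatives of the terms in the two sums are $O(t_j\rho_j^{-2n})$ and $O(\tau_jt_j^{1-n})$. Hence $G$ is $C^\infty$, with $G(0)=0$, $G'(0)=J$ and $g=0$. It is a contraction when $\rho_1$ is small.

Suppose that $8\rho_j^2\le\|x\|\le\rho_j$, and that neither $x$ nor $x-p_j$ has a zero coordinate. Then $s_0,s_1,s_2$ lie where $G(s)=p_j+J(s-p_j)$. The system (2) is nonsingular and gives $\Phi(x)=p_j$.

Now start from $p_j$. Then $\Delta s_i=As_i$ for $i=0,1$, and $\Delta s_2=As_2+b_j(1,1)$. Solving (2) gives
$$c_2=\frac{12t_j\tau_j}{9t_j\tau_j-4b_j(1-9\tau_j)},\qquad\Phi(p_j)=c_2b_j(I-J)^{-1}(1,1)=\rho_j\big(\tfrac12,\tfrac16\big).$$
This point is of the kind just considered, so it is sent back to $p_j$. Thus a fraction at least $1-64\rho_j^2$ of $B_{\rho_j}$ falls into an orbit of period two. The set of starting points from which RRE and MPE converge to $x^*$ has lower density zero.

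## 5 Conclusion

For generic $C^3$ maps, the restarted RRE and MPE methods converge Q-quadratically from all but a fraction $O(r^\kappa)$ of the points within distance $r$ of the solution. For these maps and starting points, the residual bound of [1] becomes a bound on the error, and the hypotheses on the iterates in [7, 8] are unnecessary. Sections 4.2 and 4.3 show that some restriction on the starting point and some restriction on the map are both needed.

Three questions remain open here. We do not know whether $\det Q'\not\equiv0$ alone suffices in Theorem 1. That theorem allows $d<N$, but for a fixed $J$ of this kind we have not shown that iii) holds for generic $g$. Finally, as in [1, 7], the restart length is given by the minimal polynomial, and our constants may depend on $N$. Short restarts and mesh-independent estimates are not covered.
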